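# Near-Linear Inapproximability of Budgeted Precedence-Constrained Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two budgeted problems of Szyfelbein and Dereniowski. Given a partially ordered family of $m$ sets over $n$ items, one selects a precedence-closed subfamily of at most $b$ sets. The objective is either the number of covered items or the number of covered items per selected set. For the second objective they gave a $b$-approximation and asked whether a ratio of $o(m)$ is possible.

We show that it is possible, but only barely. Both problems have a simple $O(m/\log m)$-approximation. However, for every $\epsilon>0$, no polynomial-time algorithm that respects the budget achieves ratio $m/2^{(\log m)^{\epsilon}}$, unless NP has randomized algorithms running in time $2^{s^{\xi}}$ on inputs of size $s$, for every $\xi>0$. This holds even for Hasse diagrams of maximum degree three. It extends to Precedence-Constrained Knapsack and to Densest $k$-Subhypergraph with unbounded hyperedges. The main step is a gap amplification for unions of sets. It also shows that an $m^{1-\epsilon}$-approximation would yield a PTAS for Densest $k$-Subgraph. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude the ratios $b^{1-\epsilon}$ and $n^{1-\epsilon}$, even if the budget may be exceeded by any constant factor.

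## 1 Introduction

Consider a universe $\mathcal U$ of $n$ items, a family $\mathcal S$ of $m$ subsets of $\mathcal U$, a partial order on $\mathcal S$ and a budget $b$. We may select at most $b$ sets, and a set may be selected only together with all its predecessors. In Budgeted Precedence Constrained Set Cover (b-PCSC) we maximize the number of covered items. In Bounded Max-Density Precedence-Closed Subfamily (b-MDPCS) we maximize this number divided by the number of selected sets. We call these two the *budgeted problems*.

Szyfelbein and Dereniowski [17] use them as the base of a hierarchy of reductions. They give a $b$-approximation for b-MDPCS [17, Theorem 4.1]. From it they derive an algorithm for b-PCSC that reaches the optimal coverage while exceeding the budget by a factor of $O(\sqrt{m\log n})$. That algorithm leads in turn to algorithms for min-sum covering and for decision trees.

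The first step of this chain looks wasteful. Its ratio can be linear in $m$, whereas the density problem without a budget has an $O(\sqrt m)$-approximation [14]. Accordingly, [17] asks whether b-MDPCS has an $o(m)$-approximation. In this work we show that, under a standard worst-case assumption, the first step can be improved only by a factor of $m^{o(1)}$. The assumption is

$$\mathrm{NP}\not\subseteq\bigcap_{\xi>0}\mathrm{BPTIME}\big(2^{s^{\xi}}\big),\tag{H}$$

where $s$ is the input size.

### 1.1 Related Work

**Covering with precedence constraints.** McClintock, Mestre and Wirth [14] studied the min-sum problem and the density problem without a budget. The polynomial lower bounds in [14, 17] rest on the Planted Dense Subgraph Conjecture, an average-case assumption. Neither paper states a lower bound for the budgeted problems. On inforests, b-PCSC has an $\frac{e}{e-1}$-approximation [17].

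**Knapsacks and dense subhypergraphs.** If the sets are pairwise disjoint, b-PCSC is the Precedence-Constrained Knapsack problem [11] with unit weights. For orders of height two it is closely related to Densest $k$-Subhypergraph, which asks for $k$ vertices containing as many hyperedges as possible.

Hajiaghayi et al. [7] proved that the latter problem is hard to approximate within $2^{(\log m)^c}$ for some $c>0$, assuming subexponential hardness of 3-SAT. Here $m$ is the size of the instance. Hardness within $m^c$ for some $c>0$ is known under a cryptographic assumption [1]. It is also known under (H), through Khot's quasi-random PCP [10]; see Xavier [18] for the complementary formulation as a maximum intersection problem.

The closest earlier results are the near-linear gaps for bicliques of Bhangale et al. [4] and Manurangsi [13]. They give a factor of $m^{1-\epsilon}$ for Densest $k$-Subhypergraph. They assume, respectively, a strengthened Unique Games Conjecture and the Small Set Expansion Hypothesis. We know of no earlier near-linear bound that avoids such conjectures.

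**Dense subgraphs and small unions.** Under (H), Densest $k$-Subgraph has no PTAS [10]. A recent preprint [6] derives constant-factor hardness for it from the NP-hardness of a weighted cut gap problem. Reductions from its gap versions to uniform hypergraphs appear in [12]. Our intermediate problem is to choose a given number of sets with the smallest union. It has an $O(m^{1/4+\epsilon})$-approximation [5].

### 1.2 Our results and techniques

**Approximation results.** A partitioning argument gives an $O(m/\log m)$-approximation for both budgeted problems (Theorem 3.1). So the literal answer to the question of [17] is positive.

**Hardness results.** Our main contribution is that little more can be done. The bounds are listed in Table 1.

*Table 1: Ratios that no polynomial-time algorithm achieves for b-PCSC or b-MDPCS. The constants $\epsilon>0$ and $\alpha\ge1$ are arbitrary.*

| excluded ratio | sets allowed | assumption | reference |
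|---|---|---|---|
| $m^{1-\epsilon}$ | $b$ | Densest $k$-Subgraph has no PTAS | Thm. 5.4 |
| $m/2^{(\log m)^\epsilon}$ | $b$ | (H) | Thm. 5.5(i) |
| $m/(\log m)^{\kappa\log\log m}$ for some $\kappa$ | $b$ | Problem 2.3 needs randomized time $2^{N^{\Omega(1)}}$ | Thm. 5.5(ii) |
| $b^{1-\epsilon}$, $n^{1-\epsilon}$, and $m^{c}$ for some $c=c(\alpha)>0$ | $\alpha b$ | $\mathrm P\neq\mathrm{NP}$ | Thm. 5.7 |

The first three bounds hold for orders of height two, and also for Hasse diagrams of maximum degree three. Thus allowing two immediate successors instead of one changes the approximability of b-PCSC from a constant to $m^{1-o(1)}$.

The reduction behind the first row is deterministic. Granting the NP-hardness of approximating Densest $k$-Subgraph within some constant (see [6]), that row holds under $\mathrm P\ne\mathrm{NP}$. None of our proofs uses [6].

The last row shows that the exponent in the $b$-approximation of [17] is optimal. That paper also asks for polynomial inapproximability based on P versus NP. The last row provides it for the budgeted problems, but not for the decision tree problems.

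**Techniques.** The main reduction has three steps.

1. We start from a dense subhypergraph instance with an arbitrarily small constant gap. We turn it into a gap for the minimum of $|\bigcup_{u\in T}F_u|/\sqrt{|T|}$ over *all* nonempty subfamilies $T$ of a set family. To do so we add common and private elements to the sets, which penalizes every $T$ of the wrong size.
2. This minimum is multiplicative under products of families, so the gap can be made as large as we like.
3. We read $T$ as the collection of prerequisites that the budget forces us to *omit*. Items correspond to sampled sequences of elements, and an item can be covered when its sequence avoids the union of $T$. A multiplicative gap in the size of the union then becomes a gap in the *exponent* of the coverage.

Step 2 uses the tensor power trick. With $|T|$ in place of $\sqrt{|T|}$, it is Plünnecke's multiplicativity of magnification ratios (see [16]). That ratio is computable in polynomial time, so it cannot serve here. The sampling in step 3 follows the reductions for Clique in [3, 19]. As in [14, 17], we simulate costs by copies of sets. Theorem 5.7 combines the same sampling with the standard list-decoding argument for Label Cover.

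### 1.3 Organization

Section 2 contains the definitions and the results we cite. Section 3 gives the algorithm. Section 4 carries out steps 1 and 2. Section 5 carries out step 3 and proves all the lower bounds.

## 2 Preliminaries and problem definitions

Logarithms are binary, and $[k]=\{1,\dots,k\}$. Families are indexed, so their members may coincide or be empty, as in the reductions of [17].

**Partial orders.** A subfamily of $(\mathcal S,\preceq)$ is *precedence-closed* if it contains all predecessors of its members. The *closure* of a subfamily is the smallest precedence-closed family containing it. An order has *height two* if it has no chain of three elements. It has *degree three* if every vertex of its Hasse diagram has at most three neighbours.

**Budgeted problems.** Let $\operatorname{cov}(\mathcal C)$ be the union of the sets in $\mathcal C$. We call $\mathcal C$ *feasible* if it is nonempty, precedence-closed and has at most $b$ members.

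**Problem 2.1 (b-PCSC).** Given $(\mathcal U,\mathcal S,\preceq)$ and an integer $b\geq1$, find a feasible $\mathcal C$ with the largest *coverage* $|\operatorname{cov}(\mathcal C)|$.

**Problem 2.2 (b-MDPCS).** Given the same input, find a feasible $\mathcal C$ with the largest *density* $|\operatorname{cov}(\mathcal C)|/|\mathcal C|$.

**Dense subhypergraphs.** Fix an integer $d\ge2$ and $\delta\in(0,1)$.

**Problem 2.3 ($\mathrm{Dense}(d,\delta)$).** The input is a hypergraph $(V,E)$ and integers $k\in[|V|]$ and $p\in[|E|]$. Hyperedges have at most $d$ vertices and may repeat. The instance is *positive* if some $k$ vertices contain at least $p$ hyperedges. A *witness* is a set of at most $k$ vertices containing more than $(1-\delta)p$ hyperedges. Distinguish positive instances from instances with no witness.

We write $N=|V|+|E|$.

**Cited results.** We use three theorems.

**Theorem 2.4 (Khot [10]).** *For every $\xi>0$ there are constants $d,\delta$ and a bounded-error randomized reduction from SAT to $\mathrm{Dense}(d,\delta)$ that runs in time $2^{O(s^\xi)}$ on formulas of size $s$.*

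This is the quasi-random PCP. The vertices are the proof positions, the hyperedges are the query sets, and $k=|V|/2$. The best half of the positions contains about a $2^{-(d-1)}$ fraction of the query sets if the formula is satisfiable, and about a $2^{-d}$ fraction otherwise.

**Theorem 2.5 (Zuckerman [19]).** *For every $\gamma\in(0,1)$ there is $c_\gamma$ such that, for all large $\lambda$ and all $r\le\gamma\lambda/2$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\lambda\times[D]\to\{0,1\}^r$ with $D\le c_\gamma\lambda$ and the following property. If $w$ is uniform on a set of at least $2^{\gamma\lambda}$ strings and $i$ is independent and uniform on $[D]$, then $\mathrm{Ext}(w,i)$ is within statistical distance $1/10$ of uniform.*

**Theorem 2.6 (Label Cover [2, 15]).** *For every $\sigma>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite multigraph with a nonempty relation $\pi_e\subseteq\Sigma^2$ on each edge, distinguish the case where some labelling of the vertices satisfies all edges from the case where every labelling satisfies at most a $\sigma$ fraction of them.*

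**Approximation conventions.** A $\rho$-approximation returns a feasible family of value at least $\mathrm{OPT}/\rho$. An $(\alpha,\rho)$-approximation may use up to $\alpha b$ sets, and is compared with the optimum for budget $b$. Hidden constants may depend on $d,\delta,\epsilon,\alpha$. Source instances of bounded size can be solved directly, so we assume they are large.

## 3 Approximating the Budgeted Problems

We apply the partitioning method used by Halldórsson [8] for hereditary problems.

**Theorem 3.1.** *For $m\geq2$, both budgeted problems have a polynomial-time $\lceil m/\log m\rceil$-approximation.*

*Proof.* Split $\mathcal S$ into at most $\rho=\lceil m/\log m\rceil$ groups of at most $\lceil\log m\rceil$ sets. Compute the closure of every nonempty subfamily of every group, and return the best feasible closure. There are $O(m^2)$ candidates.

Let $\mathcal C^*$ be optimal. We may assume that its value is positive. For some group $\mathcal G$, the family $\mathcal C^*\cap\mathcal G$ covers at least $|\operatorname{cov}(\mathcal C^*)|/\rho$ items. Its closure lies inside $\mathcal C^*$, so it is feasible and has at most $|\mathcal C^*|$ members. Hence both its coverage and its density are at least $1/\rho$ times those of $\mathcal C^*$. ∎

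## 4 Gap Amplification via Unions of Sets

For a family $F=(F_u)_{u\in L}$ and $T\subseteq L$, write $F(T)=\bigcup_{u\in T}F_u$. We call $T$ *$\beta$-compact* for $F$ if

$$|F(T)|<\beta\sqrt{|T|}.$$

The empty set is never compact. The *product* $F\otimes F'$ is the family $(F_u\times F'_v)_{(u,v)\in L\times L'}$.

**Lemma 4.1.** *From a $\beta\beta'$-compact set for $F\otimes F'$ one can compute, in polynomial time, a $\beta$-compact set for $F$ or a $\beta'$-compact set for $F'$.*

*Proof.* Let $T\subseteq L\times L'$ be the given set. Define

$$T_u=\{v:(u,v)\in T\},\qquad f(u)=\sqrt{|T_u|},\qquad L_t=\{u:f(u)>t\}.$$

There are $|L|$ fibres $T_u$ and at most $|L|+1$ distinct level sets $L_t$, so we can test all of them. Suppose that no $T_u$ is $\beta'$-compact for $F'$ and no $L_t$ is $\beta$-compact for $F$.

Fix $y\in F(L)$. For every $u$ with $y\in F_u$, the union $(F\otimes F')(T)$ contains $\{y\}\times F'(T_u)$. This set has at least $\beta'f(u)$ elements. Summing over $y$ gives

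$$
\begin{aligned}
|(F\otimes F')(T)|&\ge\beta'\sum_{y\in F(L)}\ \max_{u:\,y\in F_u}f(u)
=\beta'\int_0^\infty|F(L_t)|\,dt\\
&\ge\beta\beta'\int_0^\infty\|\mathbf 1_{L_t}\|_2\,dt
\ge\beta\beta'\,\|f\|_2=\beta\beta'\sqrt{|T|}.
\end{aligned}
$$

The last inequality is the triangle inequality applied to $f=\int_0^\infty\mathbf 1_{L_t}\,dt$. This contradicts the compactness of $T$. ∎

To use Lemma 4.1 we need control over subfamilies of every size. Problem 2.3 says nothing about very small or very large collections of hyperedges. The next lemma handles those sizes by padding.

**Lemma 4.2.** *There is a constant $g=g(d,\delta)>1$ with the following property. From an instance of $\mathrm{Dense}(d,\delta)$ one can compute in polynomial time a family $F=(F_e)_{e\in E}$ and a positive integer $A=N^{O(1)}$ such that:*

1. *if the instance is positive, then $|F(T)|\le A$ for some $T$ with $|T|=p$;*
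2. *from any $(gA/\sqrt p)$-compact set one can compute a witness in polynomial time.*

*Proof.* Let $\eta=1/\lceil(d+1)/\delta\rceil$, and let $q=18/\eta^2$, which is an integer. Create $p$ elements for every vertex. The set $F_e$ consists of:

- the elements of all vertices of $e$;
- $qk$ private elements, which lie in no other set;
- $qkp$ common elements, which lie in every set.

For nonempty $T\subseteq E$, let $V(T)$ be the set of vertices of its hyperedges, and let $x=|T|/p$. Then

$$|F(T)|=kp\left(q(1+x)+\frac{|V(T)|}{k}\right).\tag{1}$$

Put $A=kp(2q+1)$ and $g=(2q+1+\eta/3)/(2q+1)$. Part 1 follows from (1), by taking $p$ hyperedges that lie inside $k$ vertices.

For part 2, let $T$ be $(gA/\sqrt p)$-compact. By (1),

$$q(1+x)+\frac{|V(T)|}{k}<\left(2q+1+\frac\eta3\right)\sqrt x.\tag{2}$$

We first show that $|x-1|\le\eta$. Write $1+x=(2+h(x))\sqrt x$, where

$$h(x)=\sqrt x+\frac1{\sqrt x}-2=\frac{(1-x)^2}{(1+\sqrt x)^2\sqrt x}.$$

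The function $h$ decreases on $(0,1]$ and increases on $[1,\infty)$. Since $(1+\sqrt2)^2\sqrt2<9$, we have $h(1\pm\eta)\ge\eta^2/9$. So $|x-1|>\eta$ would give $q(1+x)\ge(2q+2)\sqrt x$, contrary to (2).

Hence $|T|\ge(1-\eta)p$. Moreover, (2) and $1+x\ge2\sqrt x$ give

$$\frac{|V(T)|}k<\left(1+\frac\eta3\right)\sqrt{1+\eta}\le1+\eta .$$

Choose uniformly a subset of $V(T)$ of size $\min\{k,|V(T)|\}$. It misses each vertex of $V(T)$ with probability at most $\eta$. The expected number of hyperedges of $T$ inside it is therefore at least

$$(1-d\eta)(1-\eta)p>(1-(d+1)\eta)p\ge(1-\delta)p.$$

The method of conditional expectations now yields a witness. ∎

Combining the two lemmas gives the following.

**Theorem 4.3.** *Given an instance of $\mathrm{Dense}(d,\delta)$ and an integer $C\ge2$, one can compute in time $N^{O(\log C)}$ a family $G=(G_u)_{u\in L}$ of subsets of a set $R$ and an integer $P\in[|L|]$. Here $|R|\geq N$ is a power of two, and:*

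1. *if the instance is positive, then $|G(T)|\le|R|/C$ for some $T$ with $|T|=P$;*
2. *from any $T$ with $|T|=P$ and $|G(T)|<|R|/2$ one can compute a witness in time $N^{O(\log C)}$.*

*Proof.* Take $F,A,g$ from Lemma 4.2 and let $j=\lceil\log_g(2C)\rceil$. Let $\hat F$ be the product of $j$ copies of $F$, indexed by $L=E^j$. Put $P=p^j$ and $\hat A=A^j$.

If the instance is positive, the $j$-th power of the set from Lemma 4.2(1) has $P$ members, and its union has size at most $\hat A$.

Conversely, suppose that $|T|=P$ and $|\hat F(T)|<2C\hat A$. Then $T$ is $(gA/\sqrt p)^j$-compact for $\hat F$. At most $j-1$ applications of Lemma 4.1 give a $(gA/\sqrt p)$-compact set for $F$, and hence a witness.

It remains to rescale the two thresholds. Embed the ground set of $\hat F$ in the smallest field $\mathbb F$ of characteristic two that can hold it and has at least $\max\{N,2C\hat A\}$ elements. Fix $I\subseteq\mathbb F$ with

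$$|I|=\left\lceil\frac{|\mathbb F|}{2C\hat A}\right\rceil\le\frac{|\mathbb F|}{C\hat A}.$$

Let $R=\mathbb F^2$ and

$$G_u=\{(y,z)\in R:\ y+iz\in\hat F_u\text{ for some }i\in I\}.$$

For uniform $(y,z)$, let $Q$ be the number of $i\in I$ with $y+iz\in\hat F(T)$. Then $|G(T)|/|R|=\Pr[Q>0]$.

If $|\hat F(T)|\le\hat A$, then $\Pr[Q>0]\le\mathbb E Q\le1/C$. This proves part 1.

If $|\hat F(T)|\ge2C\hat A$, then $\mathbb EQ\ge1$. The points $y+iz$ are uniform and pairwise independent, so $\mathbb E[Q^2]\le\mathbb EQ+(\mathbb EQ)^2$. Thus

$$\Pr[Q>0]\ge\frac{(\mathbb EQ)^2}{\mathbb E[Q^2]}\ge\frac12.$$

Therefore any $T$ as in part 2 has $|\hat F(T)|<2C\hat A$, and yields a witness. ∎

## 5 Hardness

### 5.1 Samplers

**Definition 5.1.** A *$(D,K)$-sampler* on $R$ is an indexed family $X$ of sequences from $R^D$ such that:

- **(S1)** for every $i\in[D]$, the entry $x_i$ of a uniformly chosen $x\in X$ is uniform on $R$;
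- **(S2)** for every $Y\subseteq R$ with $|Y|\ge|R|/2$, at most $K$ members of $X$ have at most $D/10$ entries in $Y$.

**Lemma 5.2.** *Let $|R|$ be a power of two and let $\lambda$ be large. A $(D,K)$-sampler with $|X|=|R|2^\lambda$ can be built in time polynomial in $|X|$:*

1. *deterministically, with $D\le c_\gamma\lambda$ and $K=|R|2^{\gamma\lambda}$, for any fixed $\gamma\in(0,1)$ such that $|R|\le2^{\gamma\lambda/2}$;*
2. *with failure probability at most $2^{1-\lambda}$, with $D=5\lambda$ and $K=|R|^2$.*

*Proof.* Identify $R$ with a vector space over $\mathbb F_2$. It suffices to find $2^\lambda$ sequences that satisfy (S2) with $K/|R|$ in place of $K$. Indeed, we may then replace each sequence $x$ by its $|R|$ shifts $(x_1+z,\dots,x_D+z)$. This gives (S1), and multiplies the bound in (S2) by $|R|$.

Fix $Y$ with $|Y|\geq|R|/2$. Call a sequence *bad* for $Y$ if it has at most $D/10$ entries in $Y$.

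For part 1, take the sequences $(\mathrm{Ext}(w,i))_{i\in[D]}$ from Theorem 2.5. Suppose that at least $2^{\gamma\lambda}$ of them are bad. For $w$ uniform among these, the output lies in $Y$ with probability at most $1/10$. This contradicts the theorem.

For part 2, draw the sequences independently and uniformly. By Hoeffding's inequality [9], each is bad for $Y$ with probability at most $e^{-0.32D}\le2^{-2\lambda}$. So the probability that some $Y$ has $|R|$ bad sequences is at most

$$2^{|R|}\cdot2^{\lambda|R|}\cdot2^{-2\lambda|R|}\le2^{1-\lambda}.$$ ∎

### 5.2 Reduction to the budgeted problems

Fix $C\ge20$. Take $G,L,R,P$ from Theorem 4.3 and a $(D,K)$-sampler $X$ on $R$. A *pattern* is a set $J\subseteq[D]$ with $|J|\le2D/C$. Let $\Pi$ be the number of patterns. The binary entropy of $\theta$ is at most $2\sqrt\theta$, so

$$\Pi\le2^{3D/\sqrt C}.\tag{3}$$

**Items and sets.** The items are the pairs $(x,J)$, where $x\in X$ and $J$ is a pattern. Each item $\tau$ has one *top set* $\{\tau\}$. All other sets are empty.

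The item $(x,J)$ *depends on* $u\in L$ if $x_i\in G_u$ for some $i\notin J$. Every item also depends on one extra index $*$. For each $u\in L\cup\{*\}$ we create a *bundle* of $W$ empty sets, where $W$ is fixed below.

**Precedence constraints.** We give two versions.

- *Height two.* Every set in the bundle of $u$ precedes $\{\tau\}$ whenever $\tau$ depends on $u$.
- *Degree three.* Whenever $\tau$ depends on $u$, add two empty sets $r_{u,\tau}\preceq c_{u,\tau}$. For each $u$, form a chain consisting of its bundle followed by all sets $r_{u,\tau}$. For each $\tau$, form a chain consisting of all sets $c_{u,\tau}$ followed by $\{\tau\}$. Take the transitive closure.

In the second version, each set meets at most three generating arcs. A path that leaves the chain of $u$ enters the chain of some $\tau$ and stays there. So in both versions, the closure of $\{\tau\}$ contains the whole bundle of every index on which $\tau$ depends, and meets no other bundle.

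**Budget.** Let $W$ be one more than the number of sets outside the bundles, and put

$$b=(|L|+2-P)\,W-1.$$

Then $W=O(|L|\,\Pi\,|X|)$ and $m=(|L|+2)W-1$.

**Lemma 5.3.** *Let $\Gamma=|X|/\big(2(|L|+1)K\Pi\big)$. Then*

$$m\ge|X|\qquad\text{and}\qquad m/\Gamma=O\big(|L|^3\,\Pi^2K\big).\tag{4}$$

*Suppose that the source instance is positive. For either budgeted problem, any feasible family of value greater than $\mathrm{OPT}/\Gamma$ yields a witness in time $m^{O(1)}N^{O(\log C)}$.*

*Proof.* The bounds (4) follow from the construction.

We first bound the optimum from below. Let $T$ be as in Theorem 4.3(1). By (S1), a random $x\in X$ has at most $D/C$ entries in $G(T)$ in expectation. By Markov's inequality, $J_x=\{i:x_i\in G(T)\}$ is a pattern for at least half of all $x$.

For such $x$, the item $(x,J_x)$ depends on no member of $T$. The closure of the corresponding top sets therefore meets at most $|L|+1-P$ bundles. Its size is at most

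$$(|L|+1-P)W+(W-1)=b<(|L|+1)W.$$

So the optimal coverage is at least $|X|/2\ge\Gamma K\Pi$, and the optimal density is at least $\Gamma K\Pi/W$.

Now let $\mathcal C$ be feasible with value greater than $\mathrm{OPT}/\Gamma$. It covers some item, so it contains the bundle of $*$, and $|\mathcal C|\ge W$. Under either objective it follows that $\mathcal C$ covers more than $K\Pi$ items.

The budget allows at most $|L|+1-P$ complete bundles, and one of them belongs to $*$. So we can pick a set $T'\subseteq L$ of $P$ indices whose bundles are not complete in $\mathcal C$.

A covered item $(x,J)$ depends on no member of $T'$. Thus $x$ has at most $|J|\le D/10$ entries in $G(T')$. More than $K$ members of $X$ occur in covered items, so (S2) forces $|G(T')|<|R|/2$. Theorem 4.3(2) now gives a witness. ∎

### 5.3 Near-linear inapproximability

Both theorems below apply to either budgeted problem, restricted to orders of height two or to orders of degree three.

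**Theorem 5.4.** *If a polynomial-time $m^{1-\epsilon}$-approximation exists for some $\epsilon\in(0,1)$, then Densest $k$-Subgraph has a PTAS.*

*Proof.* Fix $\delta$ and consider a positive instance of $\mathrm{Dense}(2,\delta)$. Let

$$\gamma=\epsilon/6,\qquad C=\max\{20,\lceil(3c_\gamma/\gamma)^2\rceil\}.$$

Since $C$ is constant, Theorem 4.3 gives $Z:=\max\{|L|,|R|\}=N^{O(1)}$. Use Lemma 5.2(1) with $\lambda=\lceil(2/\gamma)\log Z\rceil$. By (3) we have $\Pi\le2^{\gamma\lambda}$, so the whole construction takes polynomial time. By (4),

$$m/\Gamma=O\big(Z^4\,2^{3\gamma\lambda}\big)=O\big(2^{5\gamma\lambda}\big)<2^{\epsilon\lambda}\le m^\epsilon$$

for large $N$. Hence $m^{1-\epsilon}<\Gamma$, and Lemma 5.3 turns the output of the algorithm into a witness.

Given a graph and $k$, run this procedure for every $p\in[|E|]$ and keep the best witness found. The instance in which $p$ is the optimum is positive. So we obtain at most $k$ vertices that span more than $1-\delta$ times the optimal number of edges. ∎

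Letting $C$ grow gives our main result.

**Theorem 5.5.**

*(i) Assume (H). For every $\epsilon\in(0,1)$, there is no $m/2^{(\log m)^\epsilon}$-approximation, even in randomized quasi-polynomial time.*

*(ii) Assume that for some constants $d,\delta$ and $c>0$, $\mathrm{Dense}(d,\delta)$ has no bounded-error algorithm running in time $O(2^{N^c})$. Then, for some constant $\kappa$, there is no polynomial-time $m/(\log m)^{\kappa\log\log m}$-approximation.*

*Proof.* For a parameter $\lambda$, take $C=20\lambda$ and the sampler of Lemma 5.2(2). Then $2D/C<1$, so $\Pi=1$. The construction takes time $2^{O(\lambda)}N^{O(\log\lambda)}$, and (4) gives

$$\log m\ge\lambda,\qquad\log(m/\Gamma)=O(\log N\cdot\log\lambda).\tag{5}$$

An algorithm with ratio below $\Gamma$ decides $\mathrm{Dense}(d,\delta)$ with bounded error. We run it, attempt the extraction of Lemma 5.3, and accept exactly when a witness is found.

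For (i), let $\lambda=\lceil(\log N)^{2/\epsilon}\rceil$. For large $N$, (5) gives

$$\log(m/\Gamma)<(\log N)^2\le\lambda^\epsilon\le(\log m)^\epsilon.$$

So the assumed ratio is below $\Gamma$. We also have $\log m=O(\lambda)$. Suppose that the algorithm runs in time $2^{O((\log m)^a)}$ for some $a\geq1$. Then, for all $d$ and $\delta$, we decide $\mathrm{Dense}(d,\delta)$ in time $2^{O((\log N)^{2a/\epsilon})}$.

By Theorem 2.4, SAT then has a bounded-error algorithm running in time $2^{O(s^{2a\xi/\epsilon})}$ for every $\xi>0$. Since $a$ and $\epsilon$ do not depend on $\xi$, this contradicts (H).

For (ii), let $\lambda=\lceil N^{c/2}\rceil$. Then $\log\log m\ge(c/2)\log N$. By (5), $\log(m/\Gamma)<\kappa(\log\log m)^2$ for some $\kappa=\kappa(d,\delta,c)$. A polynomial-time algorithm with the stated ratio would therefore decide $\mathrm{Dense}(d,\delta)$ in time $2^{O(N^{c/2})}$, a contradiction. ∎

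**Corollary 5.6.** *Theorems 5.4 and 5.5 also hold for:*

- *Precedence-Constrained Knapsack with $m$ objects, unit weights and profits in $\{0,1\}$;*
- *Densest $k$-Subhypergraph with distinct hyperedges of unbounded size, where $m$ is the total number of vertices and hyperedges.*

*Proof.* Our sets are empty or distinct singletons, so our b-PCSC instance is already such a knapsack instance.

For the second claim, let $t=\lceil\log(|X|\Pi+1)\rceil$. Create $t$ tag vertices, and $t+1$ vertices for each $u\in L$. Each item becomes a hyperedge. It contains the vertices of every $u\in L$ on which the item depends, and a nonempty set of tags that is different for different items. Allow $(t+1)(|L|-P)+t$ vertices to be chosen.

In the positive case, the tags and the vertices of $L\setminus T$ contain at least $|X|/2$ hyperedges. Every allowed choice is incomplete for at least $P$ indices $u$. As in Lemma 5.3, a choice containing more than $K\Pi$ hyperedges thus yields a witness.

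The gap is at least $\Gamma$, and the number of vertices and hyperedges lies between $|X|$ and $O(|L|^2\Pi|X|)$. So (4) still holds, and both proofs apply unchanged. ∎

### 5.4 NP-hardness with budget violation

We now let many sets cover the same item. This increases $m$ polynomially while leaving $n$ and $b$ small, and it allows a reduction from Label Cover.

**Theorem 5.7.** *Let $\alpha\ge1$ and $\epsilon\in(0,1)$ be constants. Unless $\mathrm P=\mathrm{NP}$, neither budgeted problem has a polynomial-time $(\alpha,b^{1-\epsilon})$- or $(\alpha,n^{1-\epsilon})$-approximation. The same holds for $(\alpha,m^c)$, for some $c=c(\alpha)>0$. All three bounds hold for orders of height two.*

*Proof.* **Construction.** Take a Label Cover instance with edge set $E$ and $\sigma=1/(512\alpha^2)$. Duplicate some edges once, so that $|E|$ becomes a power of two. The soundness is now at most $1/(256\alpha^2)$.

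Apply Lemma 5.2(1) with $R=E$, $\gamma=\epsilon/3$ and $\lambda=\lceil(2/\gamma)\log|E|\rceil$. The items are the members of $X$. Thus $n=|E|2^\lambda$, $K\le n^{2\gamma}$ and $D=O(\log n)$. We create:

- a common bundle of $n$ empty sets;
- a bundle of $\deg(v)2^\lambda$ empty sets for each vertex $v$ and each label of $v$;
- a top set $\{x\}$ for each $x\in X$ and each way of choosing a pair from $\pi_{x_i}$ for every $i\in[D]$.

A top set is preceded by the common bundle and by the bundles of all labels in its chosen pairs. Put $b=4n$. The number of sets is

$$m\le n\big(1+2|\Sigma|+|\Sigma|^{2D}\big)=n^{O(1)}.$$

**Case 1: all edges can be satisfied.** Select the common bundle, the bundles of a satisfying labelling, and one matching top set for every item. This uses $n+2|E|2^\lambda+n=b$ sets. The coverage is $n$ and the density is $1/4$.

**Case 2: at most a $1/(256\alpha^2)$ fraction can be satisfied.** Let $\mathcal C$ be precedence-closed with $|\mathcal C|\le4\alpha n$. Let $\Lambda_v$ be the set of labels of $v$ whose bundles are complete in $\mathcal C$. Then

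$$\sum_{uv\in E}\big(|\Lambda_u|+|\Lambda_v|\big)=\sum_v\deg(v)|\Lambda_v|\le4\alpha|E|.$$

So at least three quarters of the edges have $|\Lambda_u|+|\Lambda_v|\le16\alpha$, and hence $|\Lambda_u||\Lambda_v|\le64\alpha^2$.

Let $Y$ be the set of edges $e=uv$ with $\pi_e\cap(\Lambda_u\times\Lambda_v)=\emptyset$. Suppose that $|Y|<|E|/2$, and choose a uniform label from each nonempty $\Lambda_v$. The expected fraction of satisfied edges exceeds $\frac14\cdot\frac1{64\alpha^2}$, a contradiction. Thus $|Y|\ge|E|/2$.

A covered item has no entry in $Y$, so by (S2) the coverage is at most $K$. Positive coverage requires the common bundle, so the density is at most $K/n$.

**Comparison.** For both objectives the gap is at least $n/(4K)\ge n^{1-2\epsilon/3}/4$. For large $n$ this exceeds $b^{1-\epsilon}\geq n^{1-\epsilon}$. Taking $\epsilon=1/2$ and using $m=n^{O(1)}$ gives the bound in terms of $m$. ∎

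## 6 Conclusions and open problems

Under (H), the best polynomial-time ratio for both budgeted problems is $m^{1-o(1)}$. The budget violation in the general b-PCSC algorithm of [17] therefore cannot be removed without a near-linear loss in coverage. Under $\mathrm P\neq\mathrm{NP}$, its $b$-approximate density subroutine cannot be replaced by one with a smaller exponent.

Three questions remain open. First, is the optimal ratio $m/(\log m)^{\Theta(1)}$? Our product construction loses a factor of $(\log m)^{O(\log\log m)}$ even under the assumption of Theorem 5.5(ii). Second, does $m^{1-\epsilon}$-hardness follow from (H) when the budget may be exceeded by a constant factor? In that setting we prove only a small power of $m$. Third, our bounds concern the coverage obtained within a budget, and they do not transfer to the decision tree problems of [17]. We leave open whether those are NP-hard to approximate within a polynomial factor.
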